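# A curvature threshold for saddle point avoidance by first order inertial algorithms with dry friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study in $\mathbb R^n$ the inertial algorithm with dry friction of Adly, Attouch and Le, which turns into the gradient method after finitely many steps. We ask whether it avoids strict saddle points, as the gradient method does. For a step size $h$ and damping coefficients $\gamma,\beta$ with $\gamma\beta\ne1$, we compute an exact threshold $L_*$ for the Lipschitz constant $L$ of $\nabla f$. If $L\le L_*$, the strict saddles of every $C^2$ objective are avoided from almost every initialization, whatever the friction potential. If $L>L_*$, $n\ge2$, and the potential is a multiple of an $\ell^p$ norm, then for any given initial density some smooth objective draws the iterates to a nondegenerate saddle with probability arbitrarily close to one. The threshold stays bounded as $h\to0$. With a specially built potential, in high dimension, a single objective defeats all the parameters in any given compact set of admissible parameters with $L>L_*$. Finally, suppose that $\beta hL<1$. Then avoidance is restored by vanishing errors that have a joint density with the initial data. For an analytic objective and Euclidean friction, it holds for all but countably many such $h$.

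**AMS subject classification** 37N40, 65K05, 70F40, 90C26.

**Key words and phrases:** inertial methods; dry friction; Hessian-driven damping; strict saddle points; invariant cones; Hamilton–Jacobi equations; errors.

## 1 Introduction

We work in the Euclidean space $\mathbb R^n$. The objective $f$ is of class $C^2$, not necessarily convex, and its gradient is $L$-Lipschitz continuous. Adly, Attouch and Le [2] discretized the differential inclusion

$$\ddot x(t)+\gamma\dot x(t)+\partial\phi\big(\dot x(t)+\beta\nabla f(x(t))\big)+\beta\nabla^2f(x(t))\dot x(t)+\nabla f(x(t))\ni0,$$

where $\gamma,\beta>0$, with a step size $h>0$. Starting from a pair $(x_0,x_1)$, their algorithm reads

$$\text{(IPAHDD-C1)}\qquad\begin{cases}y_k=\frac1h(x_k-x_{k-1})+\beta\nabla f(x_{k-1}),\\[2pt] x_{k+1}=x_k-\beta h\nabla f(x_k)+h\operatorname{prox}_{\frac h{1+\gamma h}\phi}\Big(\frac1{1+\gamma h}y_k+\frac{(\gamma\beta-1)h}{1+\gamma h}\nabla f(x_k)\Big).\end{cases}$$

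**Dry friction.** The potential $\phi$ always has the property $(\mathrm{DF})_r$ of [1, 2] for some $r>0$: it is convex and continuous, $\phi(0)=0$, and $\phi\ge r\|\cdot\|$. We call the parameters *admissible* if

$$hL\le\frac{2\gamma}{\gamma\beta+1}.\tag{1.1}$$

For such parameters and $f$ bounded below, [2, Theorem 2.1] and its proof give three facts. The energy $\frac12\|y_k\|^2+(\gamma\beta+1)f(x_k)$ is nonincreasing, $\sum_k\|\nabla f(x_k)\|^2<+\infty$, and $y_k=0$ for all large $k$. So the tail of the sequence is an orbit of the gradient method with step $\beta h$. Its limit, when there is one, is an exact critical point, whereas the algorithms of [1] reach only approximate ones. It thus makes sense to ask which critical points are reached.

**Strict saddle points.** A critical point is a *strict saddle* if the Hessian there has a negative eigenvalue. An algorithm *avoids strict saddles* if the initial data from which it converges to one form a Lebesgue null set. The gradient method does so for every step smaller than $1/L$ [6, 11], and for almost every step, however large [9, Theorem 7]. Avoidance for suitable step sizes is also known for the heavy ball method [10] and for algorithms with Hessian-driven damping [3, 8].

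These results use that the iteration map pulls null sets back to null sets. Muşat and Boumal [9] stress this point, and show by an example with a long step that it cannot be omitted. Dry friction is designed to violate it, since it sends an open set of states $(x,y)$ into the subspace $\{y=0\}$. The question is whether the switch to the gradient method can place the iterates on the stable manifold of a saddle. To our knowledge, it has not been considered before.

**Presentation of the results.** For $\gamma\beta\ne1$, define the *critical curvature*

$$\boxed{L_*=\begin{cases}\dfrac{\gamma^2}{\big(\sqrt{1+\gamma h}+\sqrt{1-\gamma\beta}\big)^2}&\text{if }\gamma\beta<1,\\[3ex] \Big(\beta h+\dfrac{2\beta^2}{1+\gamma\beta}\Big)^{-1}&\text{if }\gamma\beta>1.\end{cases}}\tag{1.2}$$

If $L\le L_*$, the algorithm avoids strict saddles for every $f$ and $\phi$ (Theorem 2.1). If $L>L_*$, $n\ge2$, and $\phi$ is a multiple of an $\ell^p$ norm, it can converge to a saddle with probability arbitrarily close to one (Theorem 3.1). Three features set this failure apart from what happens without friction.

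- *Small steps do not remove it.* The number $L_*$ is smaller than the largest $L$ allowed by (1.1), and stays bounded as $h\to0$. For $\gamma=2$, $\beta=1$ and $L=3/2$, one has $L>L_*$ for every $h$.
- *It does not require oscillations.* For $\gamma\beta<1$, the limit of $L_*$ as $h\to0$ is the curvature at which the frictionless trajectories begin to spiral [3, Lemma 5]. For $\gamma\beta>1$ they never spiral. The threshold then comes from an interaction between sliding directions and directions held by the friction.
- *Random parameters do not remove it.* Take any compact set of admissible triples $(h,\gamma,\beta)$ with $\gamma\beta\neq1$ and $L>L_*$. In high dimension, one specially built pair $(f,\phi)$ defeats all of them (Theorem 4.1). Hence the "almost every step size" theorem of [9] has no analogue for general dry friction.

**Contents.** Section 2 treats the case $L\le L_*$ and section 3 the case $L>L_*$. In section 4 the parameters are allowed to vary. Sections 5 and 6 give positive results beyond the threshold, for analytic objectives with Euclidean friction and for random errors. Section 7 lists what remains open.

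## 2 Saddle avoidance for the (IPAHDD-C1) algorithm

Set

$$a=\frac1{1+\gamma h},\quad s=\beta h,\quad b=ah^2(1-\gamma\beta),\quad v_k=hy_k,\quad P(z)=h\operatorname{prox}_{ah\phi}(z/h).$$

The algorithm becomes

$$z_k=av_k-b\nabla f(x_k),\qquad v_{k+1}=P(z_k),\qquad x_{k+1}=x_k-s\nabla f(x_k)+v_{k+1}.\tag{2.1}$$

A solution of (2.1), started at any index, is called a *run*. The map $P$ is firmly nonexpansive. It vanishes exactly on $C=ah^2\partial\phi(0)$, a compact convex set containing the ball $\overline{\mathbb B}(0,ah^2r)$.

Direct substitution gives $s+b=ah(\beta+h)>0$, $(1-a)s+b=ah^2$, and

$$\sqrt{1-sL_*}=\sqrt a+\sqrt{bL_*}\quad\text{if }b>0,\qquad(2s+b)(1-sL_*)=2as\quad\text{if }b<0.\tag{2.2}$$

In particular $sL_*<1$. Whenever $sL<1$, the maps $I-s\nabla f$ and $(x_0,x_1)\mapsto(x_1,v_1)$ are bi-Lipschitz homeomorphisms. We say that a map has the *Luzin property* if the preimage of every null set is null.

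**Lemma 2.1** *Suppose that $sL<1$. There is a null set $Z\subset\mathbb R^n$ such that every run converging to a strict saddle has $x_k\in Z$ for some $k$. Hence strict saddles are avoided if all the maps $(x_0,x_1)\mapsto x_k$ have the Luzin property.*

**Proof.** Let $Z$ be the set of points from which the gradient method with step $s$ converges to a strict saddle. It is null by [6, 11]. If $x_k$ tends to a critical point, then $v_k\to0$ and $z_k\to0$. So $z_k\in C$ for large $k$, and from then on the run follows the gradient method. ■

**Theorem 2.1** *Suppose that $\gamma\beta\ne1$ and $L\le L_*$, or that $\gamma\beta=1$ and $\beta hL<1$. Then, for every $\phi$ satisfying $(\mathrm{DF})_r$, the maps $(x_0,x_1)\mapsto x_k$ have the Luzin property, and* (IPAHDD-C1) *avoids strict saddles.*

**Proof.** We use an invariant cone, a classical device in the theory of inertial manifolds [7]. See [5] for invariant manifolds of smooth momentum methods.

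Assume first that $b\ne0$. We may take $L=L_*$. Set
$$S=sL,\qquad\rho=1-S,\qquad q=\sqrt{|b|L/a}.$$
Given two runs, let $\xi$, $\eta$ and $Lw$ be the differences of their values of $x_k$, $v_k$ and $\nabla f(x_k)$. Let $\xi^+,\eta^+$ be the differences at step $k+1$. Then

$$\|w\|\le\|\xi\|,\qquad\xi^+=\xi-Sw+\eta^+,\qquad\|\eta^+\|^2\le\langle\eta^+,a\eta-bLw\rangle.\tag{2.3}$$

We claim that $\|\eta\|\le q\|\xi\|$ implies $\|\eta^+\|\le q\|\xi^+\|$.

1) **The case $b>0$.** By (2.2), $\rho=a(1+q)^2$. By (2.3), $\|\eta^+\|\le aq(1+q)\|\xi\|$. Therefore $\|\xi^+\|\ge\rho\|\xi\|-\|\eta^+\|\ge a(1+q)\|\xi\|$, which proves the claim.

2) **The case $b<0$.** By (2.2), $2S(\rho-a)=aq^2\rho$. The last inequality in (2.3) reads
$$q^2\langle w,\eta^+\rangle\ge\tfrac1a\|\eta^+\|^2-\langle\eta,\eta^+\rangle.$$
We also have $\xi-Sw=(\xi-w)+\rho w$ and
$$\|\xi-Sw\|^2=\rho^2\|\xi\|^2+S\|\xi-w\|^2+S\rho\big(\|\xi\|^2-\|w\|^2\big).$$
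Expanding $\|\xi^+\|^2$, and then using Young's inequality twice, we obtain
$$\begin{aligned}q^2\|\xi^+\|^2-\|\eta^+\|^2\ \ge\ &q^2\rho^2\|\xi\|^2+q^2\big(S\|\xi-w\|^2+2\langle\xi-w,\eta^+\rangle\big)\\&-2\rho\langle\eta,\eta^+\rangle+\Big(q^2-1+\frac{2\rho}a\Big)\|\eta^+\|^2\\ \ge\ &\rho^2\big(q^2\|\xi\|^2-\|\eta\|^2\big)+\Big(\frac{2(\rho-a)}a-\frac{q^2\rho}S\Big)\|\eta^+\|^2.\end{aligned}$$
The last coefficient is zero, which proves the claim.

3) **Conclusion.** If the two runs have the same $v_1$, their difference stays in the cone. So at each step
$$(1+q)\|\xi^+\|\ge\|\xi^+-\eta^+\|\ge\rho\|\xi\|.$$
Thus, for fixed $v_1$, the map $x_1\mapsto x_k$ is injective with a Lipschitz inverse. This also holds if $b=0$ and $sL<1$, because the $v_j$ then depend on $v_1$ alone. Fubini's theorem gives the Luzin property, and Lemma 2.1 applies. ■

## 3 The supercritical case

**Theorem 3.1** *Let $n\ge2$, $\gamma\beta\ne1$ and $L>L_*$. Let $\phi$ be a norm whose dual unit sphere is a $C^\infty$ hypersurface near at least one point, for instance a positive multiple of $\|\cdot\|_p$ with $1\le p\le\infty$. Let $(x_0,x_1)$ be drawn from a given absolutely continuous law, and let $\varepsilon>0$. Then there is a coercive $f\in C^\infty(\mathbb R^n)$ with $L$-Lipschitz gradient such that:*

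(i) *$f$ has exactly three critical points, namely two global minimizers and a nondegenerate strict saddle;*

(ii) *the algorithm* (IPAHDD-C1) *converges to the saddle with probability at least $1-\varepsilon$.*

After decreasing $L$, we may assume in this section that $L_*<L<1/s$. We first make the derivative of a later iterate with respect to an earlier one singular along one run. A Hamilton–Jacobi equation then spreads this degeneracy over an open set of runs. Finally, a periodic ripple steers most runs into that set.

### 3.1 The linearized recursion

If $P$ has derivative $D$ at the points $z_k$, and $H_k=\nabla^2f(x_k)$, the linearization of (2.1) is

$$\eta_{k+1}=D(a\eta_k-bH_k\xi_k),\qquad\xi_{k+1}=\xi_k-sH_k\xi_k+\eta_{k+1}.\tag{3.1}$$

In dimension one, with $D=1$ and $H_k=\lambda$, its matrix and characteristic polynomial are

$$A_\lambda=\begin{pmatrix}1-(s+b)\lambda&a\\-b\lambda&a\end{pmatrix},\qquad\pi_\lambda(z)=(z-a)(z-1+s\lambda)+b\lambda z.$$

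Note that $\pi_\lambda(1)=ah^2\lambda$.

**Lemma 3.1** *Let $u\in\mathbb R^n$ be a unit vector, $n\ge2$. There is $K\ge1$ with the following property. For every symmetric $D$ close enough to $uu^T$, there are symmetric matrices $H_0,\dots,H_{K-1}$ of norm less than $L$, with $H_0$ invertible, such that the linear map $X:\xi_0\mapsto\xi_K$ defined by (3.1) and $\eta_0=0$ is singular.*

**Proof.** Regard $\omega_k=H_k\xi_k$ as a control. It is enough to find a solution with

$$\eta_0=0,\qquad\xi_K=0,\qquad\omega_0\ne0,\qquad\|\omega_k\|<L\|\xi_k\|\quad(0\le k<K).\tag{3.2}$$

Indeed, one can then take for $H_k$ a reflection multiplied by $\|\omega_k\|/\|\xi_k\|$.

It is also enough to treat $D=uu^T$. For a nearby $D$, keep $\xi_0,\omega_0,\dots,\omega_{K-2}$, and choose $\omega_{K-1}=(sI+bD)^{-1}(\xi_{K-1}+aD\eta_{K-1})$. Then $\xi_K=0$, and the open conditions in (3.2) persist.

1) **The case $b>0$.** We have
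$$\operatorname{tr}A_\lambda-2\sqrt{\det A_\lambda}=\big(\sqrt{1-s\lambda}-\sqrt a\big)^2-b\lambda.$$
By (2.2), $A_\lambda$ has nonreal eigenvalues for $\lambda\in(L_*,L)$ close to $L_*$. For such $\lambda$, the first coordinate $\alpha_k(\lambda)$ of $A_\lambda^k(1,0)^T$ is nonpositive for some $k$. Since $\alpha_k(0)=1$, it vanishes at some $\lambda'\in(0,L)$. Let $K$ be the least index with $\alpha_K(\lambda')=0$. Then $\xi_k=\alpha_k(\lambda')u$ and $\omega_k=\lambda'\xi_k$ satisfy (3.2).

2) **The case $b<0$.** Take $\lambda\in(L_*,L)$ and $\rho=1-s\lambda$. By (2.2),
$$\pi_{-\lambda}(\rho)=\lambda\big(2as-(2s+b)\rho\big)>0>\pi_{-\lambda}(1).$$
So both eigenvalues of $A_{-\lambda}$ exceed $\rho$, and $\rho^KA_{-\lambda}^{-K}\to0$ as $K\to\infty$.

Let $u'\perp u$ be a unit vector, $\delta>0$ and $K\ge3$. Set $\xi_k=\alpha_ku+\tau_ku'$ and $\eta_k=\sigma_ku$, where
$$(\alpha_k,\sigma_k)^T=A_{-\lambda}^{k-K}(0,1)^T\quad(1\le k\le K),\qquad\sigma_0=0,\qquad\alpha_0=\alpha_1-(1+s/b)\sigma_1,$$
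$$\tau_k=\delta\rho^{k+1-K}\quad(0\le k<K),\qquad\tau_K=0.$$
This solves (3.1) with the controls
$$\omega_0=-\frac{\sigma_1}bu+\lambda\tau_0u',\qquad\omega_k=-\lambda\alpha_ku+\lambda\tau_ku'\quad(1\le k\le K-2),\qquad\omega_{K-1}=-\lambda\alpha_{K-1}u+\frac\delta su'.$$
For $1\le k\le K-2$ we have $\|\omega_k\|=\lambda\|\xi_k\|\neq0$. Since $\alpha_{K-1}=-1/(1+s\lambda)$, the inequality for $k=K-1$ holds for a small $\delta$ independent of $K$. The inequality for $k=0$ then holds for large $K$, because $\sigma_1/\tau_0\to0$. ■

**Remark 3.1** If $b<0$ and $|\lambda|<1/s$, both roots of $\pi_\lambda$ are positive, so no mode oscillates. The construction relies instead on the direction $u'$, in which the friction holds. A displacement along $u'$ creates, through the Hessian, a force in the sliding direction $u$.

### 3.2 Two local lemmas

**Lemma 3.2** *Let $f\in C^\infty(\mathbb R^n)$ satisfy $\sup\|\nabla^2f\|<L$. Let $\tilde f$ be smooth near a point $p$, with the same value and gradient as $f$ at $p$, and with $\|\nabla^2\tilde f(p)\|<L$. Then $f$ can be changed smoothly in an arbitrarily small neighborhood of $p$ so that it equals $\tilde f$ near $p$ and still satisfies $\sup\|\nabla^2f\|<L$.*

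**Proof.** We use the usual logarithmic cutoff $\chi(x)=\chi_0(\log\|x-p\|/\log\delta)$. Here $\chi_0:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For $j=1,2$, we have $\|\nabla^j\chi\|=O(\|x-p\|^{-j}/|\log\delta|)$. So the Hessian of $f+\chi(\tilde f-f)$ is
$$(1-\chi)\nabla^2f+\chi\nabla^2\tilde f+O(1/|\log\delta|).$$
Take $\delta$ small. ■

**Lemma 3.3** *Let $\mathcal F(x,g)$ be a smooth real function near $(\hat x,\hat g)\in\mathbb R^n\times\mathbb R^n$, and let $H$ be symmetric. Suppose that, at this point,*
$$\mathcal F=0,\qquad d\mathcal F\ne0,\qquad\nabla_x\mathcal F+H\nabla_g\mathcal F=0.$$
*Then $\mathcal F(x,\nabla\tilde f(x))=0$ has a smooth solution near $\hat x$ with $\nabla\tilde f(\hat x)=\hat g$, $\nabla^2\tilde f(\hat x)=H$, and any prescribed value at $\hat x$.*

**Proof.** The hypotheses force $\nu:=\nabla_g\mathcal F(\hat x,\hat g)\ne0$. On the hyperplane $\hat x+\nu^\perp$, take as Cauchy data the quadratic polynomial with the required value, gradient and Hessian. These data are noncharacteristic. The method of characteristics [4, §3.2] gives a smooth local solution with gradient $\hat g$ at $\hat x$.

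The symmetric matrix $E=\nabla^2\tilde f(\hat x)-H$ vanishes as a bilinear form on $\nu^\perp$. Differentiating the equation gives $E\nu=0$. Hence $E=0$. ■

### 3.3 A model function

In this subsection $\phi$ is any dry friction potential. Fix a boundary point $z_*$ of $C$ and integers $M>K\ge1$. Choose an orthonormal basis $(\mathbf e_i)$, with coordinates $x^i$, such that $z_*=bR\,\mathbf e_1$ for some $R>0$.

Take a smooth $\psi:\mathbb R\to\mathbb R$ with $|\psi''|\le L_*/2$ such that:

- $\psi'=-R$ on $J=[-sR/2,(K-\frac12)sR]$, and $|\psi'|<R$ outside $J$;
- $\psi'=\pm R/2$ near $\pm\infty$;
- $\psi'$ has a single zero $m$, and $\psi''(m)>0$.

Let $(t_k)_{k\in\mathbb Z}$ be the orbit of $t_0=0$ under the increasing diffeomorphism $t\mapsto t-s\psi'(t)$. It increases from $-\infty$ to $m$, and $t_k\in J$ exactly when $0\le k<K$. Fix a term $\bar t$ of this orbit such that $\psi'=-R/2$ on $(-\infty,\bar t]$. The earlier terms are $\bar t-\ell,\bar t-2\ell,\dots$, where $\ell=sR/2$.

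Let $\chi$ be a smooth cutoff equal to $1$ on $(-\infty,\bar t-1]$ and to $0$ on $[\bar t,\infty)$. Define

$$F(x)=\psi(x^1)+\mu\Big[\sum_{i\ge2}\sqrt{1+(x^i)^2}+e^{-(x^n)^2}\Big]+\mu\chi(x^1)\Big[2-\cos\frac{2\pi(x^1-\bar t)}\ell-e^{-(x^n)^2}\Big],$$

$$F_\infty(x)=-\frac R2x^1+\mu\Big[\sum_{i\ge2}\sqrt{1+(x^i)^2}-\cos\frac{2\pi(x^1-\bar t)}\ell\Big].$$

Their gradients agree on $\{x^1<\bar t-1\}$. Fix $\mu>0$ so small that both Hessians have norm at most $L_*$, that $\partial_1F<0$ on $\{x^1\le\bar t\}$, and that $-b\nabla F_\infty\in\frac34C$ everywhere.

The function $F$ is coercive. Its critical points are $\bar x=m\mathbf e_1$ and $\bar x\pm t\,\mathbf e_n$, where $t$ is the unique positive root of $e^{t^2}=2\sqrt{1+t^2}$. We have $\nabla^2F(\bar x)=\operatorname{diag}(\psi''(m),\mu,\dots,\mu,-\mu)$, and the other two points are global minimizers.

Set $p_k=t_k\mathbf e_1$. When $t_k\le\bar t$, the last bracket in $F$ vanishes at $p_k$ together with its gradient. Hence $p_{k+1}=p_k-s\nabla F(p_k)$ for all $k$, and

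$$-b\nabla F(p_k)=z_*\quad\text{for }0\le k<K,\qquad-b\nabla F(p_k)\in\operatorname{int}C\quad\text{otherwise}.\tag{3.3}$$

For $0\le k<M$, fix disjoint closed balls $B_k$ centered at $p_k$, of radius less than $\|\nabla F(p_k)\|/(3L)$, and containing no other $p_j$. A *modification* of $F$ is a smooth $f$ that equals $F$ outside these balls and satisfies $\sup\|\nabla^2f\|<L$. By the choice of the radii, a modification has the same critical points as $F$. Let $\Pi=\{x^n=0\}$.

**Lemma 3.4** (i) *Let $f$ be a modification of $F$. If $x\in\Pi$ is close enough to $p_M$, the run from $(x,0)$ converges to $\bar x$. This holds uniformly for parameters near $(h,\gamma,\beta)$, and depends on $\phi$ only through $\partial\phi(0)$.*

(ii) *Let $\hat z_0,\dots,\hat z_{K-1}$ be close enough to $z_*$. Then, for all symmetric $H_0,\dots,H_{M-1}$ of norm less than $L$, there are a modification $f$ and a run $(\hat x_k,\hat v_k)_{k\in\mathbb Z}$ of $f$ such that:*

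- *$(\hat x_k,\hat v_k)=(p_k,0)$ for $k\le0$ and for $k>K$;*
- *along this run, $z_k=\hat z_k$ for $0\le k<K$, and $z_k\in\operatorname{int}C$ otherwise;*
- *for $0\le k<M$, $\hat x_k\in\operatorname{int}B_k$ and $f$ is quadratic with Hessian $H_k$ near $\hat x_k$;*
- *all $\hat x_k$ and $\nabla f(\hat x_k)$ lie in the span of $\mathbf e_1$, the $\hat z_j$ and the $P(\hat z_j)$.*

**Proof.** (i) Since $F$ is even in $x^n$, its gradient steps preserve $\Pi$. The point $\bar x$ is a nondegenerate local minimizer of $F|_\Pi$. So on a small ball of $\Pi$ around $\bar x$, the gradient step is a contraction and $-b\nabla F\in C$, uniformly for nearby parameters. The sequence $(p_k)_{k\ge M}$ enters the interior of this ball after finitely many steps, and stays outside the $B_j$. By (3.3) and continuity, nearby runs in $\Pi$ do the same, with $v_k=0$ throughout.

(ii) Let $\delta=\max_k\|\hat z_k-z_*\|$. Starting from $(p_0,0)$, define for $0\le k<K$
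$$\hat v_{k+1}=P(\hat z_k),\qquad g_k=\frac{a\hat v_k-\hat z_k}b,\qquad\hat x_{k+1}=\hat x_k-sg_k+\hat v_{k+1},$$
and set $g_K=(\hat x_K-p_{K+1})/s$. For $0\le k\le K$, the vectors $\hat v_k$, $\hat x_k-p_k$ and $g_k-\nabla F(\hat x_k)$ are $O(\delta)$. In particular $a\hat v_K-bg_K\in\operatorname{int}C$ for small $\delta$.

Let $\chi_k$ be fixed cutoffs supported in $B_k$ and equal to $1$ near $p_k$. The function
$$F(x)+\sum_{k=0}^K\chi_k(x)\big\langle g_k-\nabla F(\hat x_k),x-p_k\big\rangle$$
has gradient $g_k$ at $\hat x_k$, and its Hessian has norm at most $L_*+O(\delta)<L$. It remains to apply Lemma 3.2 at $\hat x_0,\dots,\hat x_{M-1}$. ■

### 3.4 Proof of Theorem 3.1

1) **One degenerate run.** Since $\phi$ is a norm, $C$ is a multiple of the dual ball and $P=I-\operatorname{proj}_C$. Choose $z_*$ in a smooth part of the boundary of $C$. Let $u$ be the outer unit normal there, and $\mathcal S\succeq0$ the shape operator, extended by $\mathcal Su=0$. For $\delta>0$, the map $P$ is smooth near $z_*+\delta u$, with derivative
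$$D=uu^T+\delta\mathcal S(I+\delta\mathcal S)^{-1}$$
at that point.

Take $K$ from Lemma 3.1, take $M>K+\pi/(sL)$, and build $F$. Fix $\delta$ small enough for Lemma 3.1, and for Lemma 3.4(ii) with all $\hat z_k=z_*+\delta u$. Let $H_0,\dots,H_{K-1}$ and $X$ be given by Lemma 3.1.

Choose unit vectors $\nu_K,\dots,\nu_M$ with $\nu_K\perp\operatorname{ran}X$, $\nu_M=\mathbf e_n$ and $\|\nu_{k+1}-\nu_k\|<sL$. For $K\le k<M$, choose a symmetric $H_k$ of norm less than $L$ with $(I-sH_k)\nu_{k+1}=\nu_k$. Let $f$ be given by Lemma 3.4(ii).

Along the reference run, the steps $0\le k<K$ linearize to (3.1). The steps $K\le k<M$ linearize to $\xi_{k+1}=(I-sH_k)\xi_k$. Hence, when $\eta_0=0$,

$$\langle\mathbf e_n,\xi_M\rangle=\langle\nu_K,X\xi_0\rangle=0\qquad\text{for all }\xi_0.\tag{3.4}$$

2) **An open set of runs.** For $(x,g)$ near $(p_0,\nabla f(p_0))$, set $v_1=P(-bg)$ and $x_1=x-sg+v_1$. Continue by (2.1), and define $\mathcal F(x,g)=\langle\mathbf e_n,x_M\rangle$. This function is smooth and vanishes at the base point. There, (3.4) says that $\nabla_x\mathcal F+H_0\nabla_g\mathcal F=0$.

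Let us check that $d\mathcal F\ne0$. The derivative of $(x,g)\mapsto(x_1,v_1)$ has range $V=\mathbb R^n\times\operatorname{ran}D$. Each step (3.1) maps $V$ injectively into itself, because $I-sH_k$ is invertible and $D$ is injective on its range. So $\xi_K$, and then $\xi_M$, takes every value in $\mathbb R^n$.

By Lemmas 3.3 and 3.2, we can change $f$ inside $B_0$ so that $\mathcal F(x,\nabla f(x))=0$ near $p_0$. The new $f$ is still a modification of $F$, and the later steps are unaffected. Every run from $(x,0)$ with $x$ near $p_0$ now has $x_M\in\Pi$ and $v_M=0$. By Lemma 3.4(i), it converges to $\bar x$.

Fix $i$ with $t_i<\bar t-2$. By (3.3) and continuity, $p_i$ has a neighborhood $U\subset\{x^1<\bar t-1\}$ such that all runs from $U\times\{0\}$ converge to $\bar x$.

3) **Most runs.** We use phase locking, as for circle maps. Consider a run of $F_\infty$. Since $-b\nabla F_\infty\in\frac34C$,
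$$\|v_{k+1}\|\le\operatorname{dist}(z_k,C)\le\max\{0,\ a\|v_k\|-ah^2r/4\}.$$
So $v_k=0$ for large $k$. From then on, the coordinates $x_k^2,\dots,x_k^n$ tend to zero. The phase $\vartheta_k=x_k^1-\bar t-k\ell$ follows the increasing map
$$\vartheta\mapsto\vartheta-\frac{2\pi s\mu}\ell\sin\frac{2\pi\vartheta}\ell.$$
It converges to a point of $\ell\mathbb Z$, unless it lies in $\ell(\mathbb Z+\frac12)$. By the Luzin property in Theorem 2.1, applied to $F_\infty$, the exception concerns a null set of initial pairs. So for almost every $(x_0,x_1)$ there is $j\in\mathbb Z$ with
$$x_k-p_i-(k-j)\ell\,\mathbf e_1\to0.$$

Set $f_N=f(\cdot-N\ell\,\mathbf e_1)$ for $N\in\mathbb N$. Its gradient equals $\nabla F_\infty$ on the half-space $\{x^1<\bar t-1+N\ell\}$. Fix an initial pair as above. For all large $N$, the points $x_0,\dots,x_{N+j}$ lie in this half-space, $x_{N+j}\in U+N\ell\,\mathbf e_1$, and $v_{N+j}=0$. The run of $f_N$ therefore agrees with that of $F_\infty$ up to the index $N+j$, and then converges to the saddle of $f_N$.

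By Fatou's lemma, the probability of converging to the saddle of $f_N$ tends to $1$ as $N\to\infty$. ■

**Remark 3.2** The failure is caused by the friction. If $\phi$ is replaced by $0$, the iteration (2.1) is a $C^1$ map with Jacobian determinant $a^n\det(I-s\nabla^2f)$. Strict saddles give unstable fixed points, because $\pi_\lambda(1)<0$ for $\lambda<0$. A $C^1$ map whose derivative is invertible almost everywhere avoids its unstable fixed points [9, Theorem 2]. So the frictionless algorithm avoids strict saddles when $sL<1$. By Fubini's theorem, it also does so for almost every $h$.

## 4 Traps that persist when the parameters vary

The function in Theorem 3.1 is tuned to one triple $\theta=(h,\gamma,\beta)$. Remark 3.2 suggests that a random choice of $\theta$ should restore avoidance. In general it does not. Once the friction has reset $y_k$ to zero, the value of $y$ two steps later can determine $\theta$. The potential $\phi$, which is evaluated at that point, can then apply the correction suited to $\theta$.

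**Theorem 4.1** *Let $L,r>0$.*

(i) *Let $\theta_*$ be a triple with $\gamma\beta\ne1$ and $L>L_*$. On $\mathbb R^5$ there are a potential $\phi$ satisfying $(\mathrm{DF})_r$, and a coercive $f\in C^\infty$ with $L$-Lipschitz gradient and three critical points, with the following property. For all $(x_0,x_1)$ in a fixed nonempty open set and all $\theta$ near $\theta_*$,* (IPAHDD-C1) *converges to a nondegenerate strict saddle.*

(ii) *Let $\Theta$ be a compact set of admissible triples with $\gamma\beta\ne1$ and $L>L_*$, and let $\varepsilon>0$. There are a dimension $n$, a potential $\phi$ satisfying $(\mathrm{DF})_r$, and a coercive $f\in C^\infty(\mathbb R^n)$ with $L$-Lipschitz gradient, with the following property. For every $\theta\in\Theta$,* (IPAHDD-C1) *started from a standard Gaussian pair converges to a strict saddle with probability at least $1-\varepsilon$.*

**Proof.** For (i), we may again assume that $sL<1$ at $\theta_*$. We use
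$$\iota=1/h,\qquad\sigma=1/h+\gamma,\qquad\kappa=1-\gamma\beta$$
as coordinates for $\theta$. The update of $y_k$ then reads

$$\sigma y_{k+1}+\partial\phi(y_{k+1})\ni\iota y_k-\kappa\nabla f(x_k).\tag{4.1}$$

Write vectors as $y=(y',y'')\in\mathbb R^3\times\mathbb R^2$, and identify $\mathbb R^3$ with $\mathbb R^3\times\{0\}$.

1) **The reference run at $\theta_*$.** Apply Lemma 3.1 in $\mathbb R^2$ with a matrix $0\prec D\prec I$. This gives $K$, $H_0,\dots,H_{K-1}$ and $X$. After a rotation of $\mathbb R^2$, we may assume that $\operatorname{ran}X\perp\mathbf e_5$. Define $N\succ0$ by $D=(I+ahN)^{-1}$, and set
$$c=2r\operatorname{sign}(\kappa)\mathbf e_1,\qquad\Phi(y)=\langle c,y\rangle+\tfrac12\|y'\|^2+\tfrac12\langle Ny'',y''\rangle,\qquad\phi_0=\max\{r\|\cdot\|,\Phi\}.$$
The potential $\phi_0$ satisfies $(\mathrm{DF})_r$, and equals $\Phi$ on the open cone $\{\langle c,y\rangle>r\|y\|\}$. The set $\partial\phi_0(0)$ is the convex hull of $c$ and $\overline{\mathbb B}(0,r)$. So $z_*=ah^2c$ is a boundary point of $C$, of the form $bR\,\mathbf e_1$ with $R>0$.

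Build $F$ as in section 3.3, with $K+1$ in place of $K$ and $M=K+2$. In the cone, choose small distinct vectors $\hat y_1,\dots,\hat y_{K+1}\in\mathbb R^3$ such that $c,\hat y_1,\hat y_2$ are linearly independent. Apply Lemma 3.4(ii) to
$$\hat z_k=h\hat y_{k+1}+ah^2\nabla\Phi(\hat y_{k+1}),\qquad0\le k\le K,$$
for which $P(\hat z_k)=h\hat y_{k+1}$. We obtain a modification $f$, a reference run $\hat x_k\in\mathbb R^3$, and vectors $g_k\in\mathbb R^3$ such that, near $\hat x_k$,
$$\nabla f(x)=(g_k,0)\quad\text{for }k\in\{0,K+1\},\qquad\nabla f(x)=(g_k,H_{k-1}x'')\quad\text{for }1\le k\le K.$$

2) **Reading off the parameters.** Take $\theta$ near $\theta_*$ and a run close to the reference run, with $y_0=0$. Set $\zeta=x_0''$. By (4.1),
$$y_1=y_1(\theta):=-\frac{\kappa g_0+c}{\sigma+1}\in\mathbb R^3,\qquad x_1''=\zeta.$$
The next velocity $y=y_2$ and the friction force $g$ at $y_2$ satisfy

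$$\sigma y'+g'-\iota y_1(\theta)+\kappa g_1=0,\qquad\sigma y''+g''+\kappa H_0\zeta=0.\tag{4.2}$$

Differentiate the left side of the first equation at the reference point. Its derivatives in $\iota$ and $\sigma$ are $-\hat y_1$ and $\hat y_2+\frac\iota{\sigma+1}\hat y_1$. Its derivative in $\kappa$ is $\frac\iota{\sigma+1}g_0+g_1$. By (4.1), both $g_0$ and $g_1$ equal $-c/\kappa$ modulo $\operatorname{span}(\hat y_1,\hat y_2)$. So the three derivatives are linearly independent.

By the implicit function theorem, the first equation determines $\theta$ locally as a smooth function of $(y',g')$. The second then determines $\zeta$, since $\kappa H_0$ is invertible.

3) **A Hamilton–Jacobi equation for the potential.** For $(y,g)$ near $(\hat y_2,\nabla\Phi(\hat y_2))$, compute $\theta$ and $\zeta$ from (4.2). Set
$$\eta_1=hy'',\qquad\xi_1=(I-sH_0)\zeta+\eta_1,$$
and continue by (3.1) with $D=(I+ahN)^{-1}$. All coefficients are evaluated at this $\theta$. Define $\mathcal F(y,g)=\langle\mathbf e_5,\xi_K\rangle$.

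For fixed $(y',g')$, the function $\mathcal F$ is linear in $(y'',g'')$. So $\mathcal F$ and its derivatives in $y'$ and $g'$ vanish at the reference point. At $\theta_*$ the linear form is not zero, because $(y'',g'')\mapsto(\xi_K,\eta_K)$ is invertible. It vanishes when $g''=Ny''$, since then $\eta_1=-bDH_0\zeta$ and $\xi_K=X\zeta$.

Lemma 3.3 therefore applies with $H=\nabla^2\Phi$. It gives a local solution $\tilde\Phi$ of $\mathcal F(y,\nabla\tilde\Phi(y))=0$ with $\tilde\Phi-\Phi=O(\|y-\hat y_2\|^3)$. Let $\chi$ be a compactly supported cutoff equal to $1$ near $0$, and set
$$\phi=\max\Big\{r\|\cdot\|,\ \Phi+\chi\Big(\frac{\cdot-\hat y_2}\delta\Big)(\tilde\Phi-\Phi)\Big\}.$$
The added term is $O(\delta)$ in $C^2$, and $\Phi$ is strongly convex. Hence, for small $\delta$, $\phi$ satisfies $(\mathrm{DF})_r$. It equals $\tilde\Phi$ near $\hat y_2$, and equals $\phi_0$ near $0$ and near the other $\hat y_k$. The reference run is still a run for $\phi$.

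Start the algorithm from a pair near $(p_{-2},p_{-1})$, indexed by $-2,-1$, with $\theta$ near $\theta_*$. By continuity, the run stays close to the reference run up to the index $K+2$, and $y_0=y_{K+2}=0$. The pair $(y_2,\nabla\tilde\Phi(y_2))$ satisfies (4.2) with the true values of $\theta$ and $\zeta$. Consequently $x_{k+1}''=\xi_k$ for $1\le k\le K$, and
$$x^5_{K+1}=\mathcal F\big(y_2,\nabla\tilde\Phi(y_2)\big)=0.$$
Thus $x_{K+2}\in\Pi$, and Lemma 3.4(i) proves (i).

4) **Proof of** (ii). Cover $\Theta$ by finitely many neighborhoods given by (i). Each comes with a pair $(f_i,\phi_i)$ and an open set of initial data. Let $\alpha>0$ be the least Gaussian measure of these sets, and choose $m$ with $(1-\alpha)^m\le\varepsilon$.

Place $m$ copies of each pair on separate blocks of coordinates, and let $f$ and $\phi$ be the sums. Then $\nabla f$ is $L$-Lipschitz, $\phi$ satisfies $(\mathrm{DF})_r$, and the blocks evolve independently.

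Let $\theta\in\Theta$. By coercivity and the facts recalled after (1.1), every run is bounded, $\nabla f(x_k)\to0$, and $x_{k+1}-x_k\to0$. Since $f$ has finitely many critical points, the run converges. With probability at least $1-\varepsilon$, some block converges to its saddle. The limit is then a strict saddle of $f$. ■

## 5 The analytic case

For an analytic objective and Euclidean friction, a trap cannot persist over an interval of step sizes below $1/(\beta L)$.

**Theorem 5.1** *Let $f$ be real analytic on $\mathbb R^n$ with $L$-Lipschitz gradient, let $\phi=r\|\cdot\|$, and fix $\gamma,\beta>0$. Then* (IPAHDD-C1) *avoids strict saddles for all but countably many $h\in(0,1/(\beta L))$.*

**Proof.** We continue the Jacobian determinant analytically to $h=0$. Fix $k$ and a set $J\subset\{1,\dots,k-1\}$. With data $d=(x_1,y_1)$, consider for $j<k$ the system

$$\begin{gathered}w_j=y_j-(1-\gamma\beta)h\nabla f(x_j),\qquad x_{j+1}=x_j+h\big(y_{j+1}-\beta\nabla f(x_j)\big),\\ y_{j+1}=0\quad(j\notin J),\qquad y_{j+1}=\frac{w_j-hru_j}{1+\gamma h},\quad w_j=\rho_ju_j,\quad\|u_j\|=1\quad(j\in J).\end{gathered}\tag{5.1}$$

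Every run solves (5.1) for some $J$, with all $\rho_j>0$. Let $\Omega$ be the open set of $(d,h)$ with $h>0$ for which (5.1) has a solution with all $\rho_j>0$. On $\Omega$ this solution is unique and analytic. Set $\Delta=\det(\partial x_k/\partial x_1)$. We claim that $\Delta$ does not vanish identically on any product $V\times T\subset\Omega$ of an open ball and an open interval.

1) **Solutions near $h=0$.** We now allow $\rho_j$ to have either sign. We construct a ball $V'\subset V$, a number $\delta>0$, and finitely many solutions of (5.1) analytic on $V'\times(-\delta,\delta)$, called branches. They will have the following property. For fixed $d\in V'$, any solution analytic in $h$ near $0$, with no $\rho_j$ identically zero, agrees with a branch near $h=0$.

We proceed by induction on $j$. Only the steps $j\in J$ need attention. Discard the branches on which $w_j\equiv0$. On each other branch, write $w_j=h^m\tilde w$ with $\tilde w(\cdot,0)\not\equiv0$. Shrink $V'$ and $\delta$ so that $\tilde w$ does not vanish, and continue with the two choices $u_j=\pm\tilde w/\|\tilde w\|$. These are the only choices that are continuous in $h$, so the induction goes through.

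On every branch $x_k=x_1$ at $h=0$. So its Jacobian determinant tends to $1$ as $h\to0$.

2) **Continuation.** Fix $d\in V'$. The solution on $T$ extends analytically to all $h>-1/\gamma$. Indeed, suppose that $w_j$ has been extended, with $j\in J$. Its zeros are isolated, and near a zero $h_0$ we have $w_j=(h-h_0)^m\tilde w$ with $\tilde w(h_0)\ne0$. So $u_j$ and $\rho_j$ extend analytically across $h_0$.

Linearize (5.1) along this solution, using $du_j=\rho_j^{-1}(I-u_ju_j^T)\,dw_j$. The resulting determinant is a meromorphic function of $h$. It equals $\Delta(d,h)$ on $T$. By step 1, it tends to $1$ as $h\to0$. This proves the claim.

3) **Conclusion.** For each product $V\times T$, only countably many $h\in T$ satisfy $\Delta(\cdot,h)\equiv0$ on $V$. Cover $\Omega$ by countably many products, and remove these values of $h$ for all $k$ and $J$. For each remaining $h$, analyticity gives $\Delta(\cdot,h)\ne0$ almost everywhere on its domain. So each of the maps $d\mapsto x_k$ is a submersion almost everywhere, and has the Luzin property. Lemma 2.1 concludes the proof. ■

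## 6 Errors, perturbations

The algorithm (IPAHDD-C1-pert) of [2, section 5] is (2.1) with
$$z_k=av_k-b\nabla f(x_k)+ah^2e_k.$$
Noise usually helps by pushing the iterates away from a saddle [12]. That cannot happen here, since near a critical point the friction absorbs all small errors. Random errors nevertheless restore avoidance, through their effect before the switch.

**Theorem 6.1** *Let $\phi$ satisfy $(\mathrm{DF})_r$, and let $\beta hL<1$. Suppose that $(x_0,x_1,e_1,\dots,e_k)$ has a density for every $k$, and that $e_k\to0$ almost surely. Then* (IPAHDD-C1-pert) *converges to a strict saddle with probability zero.*

**Proof.** The proof of Lemma 2.1 remains valid when $e_k\to0$. So it suffices to show that each $x_k$ has a density.

Given $x_1$, $v_1$ and $z_1,\dots,z_{k-1}$, the last two equations of (2.1) determine all the $x_j$ and $v_j$. They therefore determine the errors $e_j=(z_j-av_j+b\nabla f(x_j))/(ah^2)$. Hence
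$$(x_0,x_1,e_1,\dots,e_{k-1})\mapsto(x_1,v_1,z_1,\dots,z_{k-1})$$
is a bi-Lipschitz homeomorphism, and its value has a density. For fixed $z_j$, the map $x_1\mapsto x_k$ is a composition of translations and copies of $I-s\nabla f$, so it is bi-Lipschitz. By Fubini's theorem, $x_k$ has a density. ■

## 7 Concluding remarks

Although (IPAHDD-C1) ends as the gradient method, it does not always inherit the second order guarantee of that method. For $n\ge2$ and $\gamma\beta\ne1$, it avoids the strict saddles of every $C^2$ function with $L$-Lipschitz gradient, for every dry friction potential, exactly when $L\le L_*$. This is mainly a condition on the damping coefficients, and a smaller step cannot replace it. The choice $\gamma\beta=1$ with $\beta hL<1$ is always safe.

The objectives built above are special, and we do not claim that the traps survive perturbations of $f$. The potential in Theorem 4.1 is also specially built. We do not know whether a $C^\infty$ objective can trap an interval of step sizes when $\phi=r\|\cdot\|$, nor whether the exceptional set in Theorem 5.1 can be nonempty. The exact thresholds in dimension one, and for the variants (IPAHDD-C2) and (IPAHDD-C3) of [2], are not determined here.
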